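\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\pl}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\vphi}{\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On branching of ridges of a solution\\ to Newton's least resistance problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's problem for convex bodies consists in minimizing $\int_\Om(1+|\nabla u|^2)^{-1}dx$ among concave functions $u:\Om\to[0,M]$ on a planar convex base $\Om$. Plakhov found necessary conditions for ridge points of a solution, and conjectured that the lateral surface has no conical points when the base is a disc and the top face has nonempty interior. We ask whether there is any base for which ridges meet on the lateral surface.

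We first solve exactly an auxiliary problem in a truncated angle, and deduce that ridges do branch. For each $m$ there is an open dense set of bases on which, at a suitable small height, every solution has at least $m$ conical points where a descending ridge splits in two. We then show, for all bases and heights, that the reverse picture is impossible: exactly one edge of the tangent cone ascends from each lateral conical point.
\end{abstract}

\section{Introduction}

In the {\it Principia} \cite{N}, Newton looked for the shape of a body that meets the least drag in a rarefied medium, whose particles bounce off the body elastically and do not interact. He solved the problem for convex bodies of revolution. Buttazzo and Kawohl \cite{BK} dropped the symmetry assumption and arrived at the following problem.

\begin{quote}
Minimize
\begin{equation}\label{resist}
F(u)=\int_\Om f(\nabla u(x))\,dx,\qquad f(p)=\frac1{1+|p|^2},
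\end{equation}
over all concave functions $u:\Om\to[0,M]$.
\end{quote}

The {\it base} $\Om\subset\R^2$ is a convex compact set with interior points, and $M>0$ is the {\it height}. A solution exists, and at its regular points
\begin{equation}\label{gap}
|\nabla u(x)|\notin(0,1);
\end{equation}
see \cite{BFK}. On a disc it is not radial \cite{BrFK}. The optimal body $C_u=\{(x,z):x\in\Om,\ 0\le z\le u(x)\}$ is the closed convex hull of its singular points \cite{Psing}, so these points carry all the information about it. They are not well understood: the survey \cite[Remark 2.4]{B} lists as open the existence, structure and location of singularities away from the rim of the top face.

For $x\in\inter\Om$ denote the superdifferential of $u$ by
$$
K_u(x)=\{p:\ u(x')\le u(x)+\langle p,x'-x\rangle\ \text{ for all }x'\in\Om\}.
$$
The point $x$, as well as the point $(x,u(x))$, is {\it regular}, a {\it ridge point} or a {\it conical point} according as $K_u(x)$ has dimension 0, 1 or 2. We call it {\it lateral} if $u(x)<M$.

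Ridge points were studied by Plakhov \cite{P}. He proved that the angles $\vphi_2<\vphi_1$ which the two normals at such a point form with the vertical plane through the edge satisfy
\begin{equation}\label{plakhov}
2\vphi_1+\vphi_2\le\pi/2,\qquad \vphi_1+2\vphi_2\ge-\pi/2 .
\end{equation}
Conical points were left aside in \cite{P}. In the bodies proposed for the disc on the basis of computations \cite{W}, the lateral ridges run from the top face towards the base without meeting. Conjecture 1 of \cite{P} says, in particular, that there are no lateral conical points if $\Om$ is a disc and the top face has nonempty interior. Lokutsievskiy, Wachsmuth and Zelikin \cite{LWZ} excluded certain pieces of cones that join a vertex to an arc of the base circle. As far as we know, no solution, for any base, has been proved to have a lateral conical point.

In this paper we ask whether ridges of an optimal body can meet on the lateral surface, and in what way. The answer is that on their way down they can split, but cannot merge.

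Call a lateral conical point a {\it fork} if three Lipschitz arcs of singular points issue from it, with no other common points, such that $\diam K_u$ is bounded away from zero on the arcs, and $u$ increases along one of them and decreases along the other two.

Let $P$ be a convex polygon with vertices $O_1,\dots,O_m$ and angles $2\alpha_1,\dots,2\alpha_m$. Cut off each vertex by the line perpendicular to the bisector at distance $\eps$ from the vertex, and denote the resulting polygon by $P_\eps$. For $\alpha\in(0,\pi/2)$ let $r=r(\alpha)$ be the root $r>1$ of
\begin{equation}\label{quartic}
r^4-4r^2+4r\sin\alpha-1=0 .
\end{equation}
It is unique, since the polynomial is negative at 1 and convex on $[1,\infty)$. We write $d_H$ for the Hausdorff distance. Our main result is the following.

\begin{theorem}\label{t1}
Let $0<\lam<1/\sin\alpha_j-1$ for all $j$.

(a) There is $\delta>0$ such that if $0<M<\delta$ and $d_H(\Om,P_{\lam M})<\delta M$, then every solution of problem \eqref{resist} has at least $m$ forks, one near each vertex of $P$.

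(b) Put the origin at $O_j$, direct the $x_2$-axis along the inner bisector, and let $\alpha=\alpha_j$, $r=r(\alpha)$. As $M\to0$ and $d_H(\Om,P_{\lam M})/M\to0$, the fork $x$ near $O_j$ satisfies
$$
\frac xM\to\Big(0,\frac{\lam r}{r-\sin\alpha}\Big),\qquad
\frac{u(x)}M\to\frac{\lam r\sin\alpha}{r-\sin\alpha}\in(0,1),
$$
and $K_u(x)$ tends to the triangle with vertices $(\pm\cos\alpha,\sin\alpha)$ and $(0,r)$.
\end{theorem}

\begin{remark}
Equation \eqref{quartic} says that the chords of the graph of $f$ from $(\pm\cos\alpha,\sin\alpha)$ to $(0,r)$ are tangent to the graph at the latter point. Equivalently, each of the two descending edges of the limiting cone turns one of the inequalities \eqref{plakhov} into an equality. For a right angle, the slope of the face between these edges is $r\approx1.624$.
\end{remark}

The base in Theorem \ref{t1} need not have corners, and forks turn out to be typical.

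\begin{corollary}\label{cor}
For each $m$ there is an open dense set of bases on which, for some $M<1/m$, every solution has at least $m$ forks. It includes bases with analytic boundary of positive curvature, arbitrarily close to a disc. For a typical base in the sense of Baire, the number of forks tends to infinity along a sequence of heights.
\end{corollary}

The second theorem holds for all $\Om$ and $M$. It shows that a fork cannot be turned upside down.

\begin{theorem}\label{t2}
Let $x_0$ be a lateral conical point of a solution $u$. Then in the half-space $z\ge u(x_0)$ the tangent cone to $C_u$ at $(x_0,u(x_0))$ coincides with a dihedral angle whose edge is not horizontal. In particular, exactly one edge of the cone ascends from its vertex.
\end{theorem}

\begin{remark}
By Corollary \ref{cor}, the conjecture of \cite{P} does not extend from the disc to nearby bases. We do not decide it for the disc itself, and our examples have small height. Theorem \ref{t2} concerns tangent cones, so it says nothing about a ridge whose dihedral angle flattens out as it approaches another ridge.
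\end{remark}

\section{Gradients of an optimal function}

Changing boundary values if necessary, we take all concave functions to be upper semicontinuous. We use the following standard facts \cite[Theorems 10.9, 24.5, 25.5, 25.6]{R}. A bounded sequence of concave functions has a subsequence converging locally uniformly in the interior of the domain. If $u_n\to u$ and $x_n$ tends to an interior point $x$, then all limit points of $K_{u_n}(x_n)$ lie in $K_u(x)$; in particular, $\nabla u_n\to\nabla u$ almost everywhere. The gradient is continuous on the set of regular points, and each extreme point of $K_u(x)$ is a limit of gradients.

In this section $u$ is a solution of \eqref{resist}. We have $\max u=M$, since $u$ is not constant and multiplication by a number greater than 1 decreases $F$. At a lateral regular point, $|\nabla u|\ge1$ by \eqref{gap}, and the tangent plane lies above $\Om\times\{0\}$. Hence
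\begin{equation}\label{lower}
u(x)\ge\min\{M,\ \dist(x,\pl\Om)\}.
\end{equation}

The first lemma shows that one singular point forbids a set of slopes on the whole body. Its proof discards a family of planes of support, a construction used in \cite{BFK} to obtain \eqref{gap}.

\begin{lemma}\label{l excl}
Let $x_0\in\inter\Om$ and let $I\subset K_u(x_0)$ be an open segment. Let $U\subset\R^2$ be a bounded open set disjoint from $I\cup\{0\}$. Suppose that for an affine function $\ell$ one has $f>\ell$ in $U$ and $f=\ell$ on $\pl U\setminus I$. Then $U$ contains no gradient of $u$, and hence no extreme point of any $K_u(x)$.
\end{lemma}

\begin{proof}
Put
$$
w(p)=\max_{x\in\Om}\big(u(x)-\langle p,x\rangle\big),\qquad
\tilde u(x)=\inf_{p\notin U}\big(w(p)+\langle p,x\rangle\big).
$$
The function $\tilde u$ is concave and $u\le\tilde u\le w(0)=M$, so it is admissible. For $x\in\inter\Om$ the function $p\mapsto w(p)+\langle p,x\rangle$ is convex and coercive. Its minimum over $\R^2$ equals $u(x)$ and is attained on $K_u(x)$.

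Let $G=\{x\in\inter\Om:\tilde u(x)>u(x)\}$. For $x\in G$ we have $K_u(x)\subset U$. If $x\in G$ is regular for $\tilde u$, then the infimum defining $\tilde u(x)$ is attained only at $p=\nabla\tilde u(x)$. This is not a point of global minimum, so $p\in\pl U$. Also $p\notin I$, because $w$ is affine on $I$ and the minimizer is unique. Thus $(f-\ell)(\nabla\tilde u)=0$ almost everywhere in $G$.

Next, take $x\in G$ and $p\in K_u(x)$, and let $n$ be the inner unit normal at a point of $\pl\Om$ nearest to $x$. Using $p+(\diam U)\,n\notin U$ in the definition of $\tilde u$, we get
$$
0\le\tilde u(x)-u(x)\le\diam U\cdot\dist(x,\pl\Om).
$$
The gradient of $\tilde u-u$ is bounded in $G$ and vanishes almost everywhere outside $G$. Therefore $\int_G\nabla(\tilde u-u)\,dx=0$, and
$$
0\le F(\tilde u)-F(u)=-\int_G(f-\ell)(\nabla u)\,dx .
$$
The last integrand is positive, so the open set $G$ is empty and $u=\tilde u$. Finally, a gradient of $\tilde u$ is a minimizer in its definition, and so lies outside $U$.
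\end{proof}

The second lemma is needed only for Theorem \ref{t2}. As in \cite{P}, we cut the body by a plane near the singular point. The final estimate is similar to the one behind \cite[Theorem 1(a)]{PP}.

\begin{lemma}\label{l cut}
Let $x_0$ be a conical point and $K=K_u(x_0)$. Suppose that $K$ has a unique line of support $l$ at $b\in\pl K$, with direction $\tau$. Then it is impossible that $\pl_\tau^2f(b)>0$ and $\pl_\tau^2f\ge0$ on $K\cap l$.
\end{lemma}

\begin{proof}
Assume the contrary. Choose an orthonormal basis with $e_1=\tau$ and $e_2$ the inner normal at $b$, and let $p=b+\delta e_2$. For small $\delta>0$ the set $K$ contains the disc of radius $\delta/2$ about $p$ and two points $p\pm\omega e_1$, where $\omega/\delta\to\infty$ as $\delta\to0$. Put
$$
v(x)=1+\min_{q\in K}\langle q-p,x\rangle,\qquad B=\{v>0\}.
$$
Then $B\subset\{|x|<2/\delta,\ |x_1|<1/\omega\}$. For almost all $x$ the minimum is attained at the single point $q(x)=p+\nabla v(x)\in\pl K$.

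The function $u_t=\min\{u,\ u(x_0)+\langle p,x-x_0\rangle-t\}$ differs from $u$ only within $x_0+tB$, and is admissible for small $t>0$. As $t\to0$, the quotient $(u(x_0+tx)-u(x_0))/t$ increases to $\min_{q\in K}\langle q,x\rangle$. Hence
$$
0\le\lim_{t\to0}\frac{F(u_t)-F(u)}{t^2}=\int_B\big(f(p)-f(q(x))\big)\,dx .
$$
Since $\int_B\nabla v\,dx=0$, here we may replace $f$ by $\hat f(q)=f(q)-f(b)-\langle\nabla f(b),q-b\rangle$. As $\hat f(p)=O(\delta^2)$, the integral $\int_B\hat f(q(x))\,dx$ is bounded above as $\delta\to0$.

There are $c>0$ and a neighborhood $N$ of $K\cap l$ in $\pl K$ on which $\hat f(q)\ge c(q_1-b_1)^2$. Near $b$ this follows from Taylor's formula, since $q_2-b_2=o(q_1-b_1)$ on $\pl K$; on the rest of $K\cap l$ we have $\hat f>0$. If the direction of $x$ is close to $e_2$, then $q(x)\in N$. For the other directions $\min_{q\in K}\langle q-b,x\rangle\le-c'|x|$ with some $c'>0$, because the line of support is unique. So the part of $B$ where $q(x)\notin N$ is bounded uniformly in $\delta$, and it follows that $\int_Bv_{x_1}^2\,dx$ is bounded.

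On the other hand, $v(0,x_2)=1-\delta x_2$ for $0\le x_2\le1/\delta$, and $v$ drops to zero within distance $1/\omega$ on both sides of this segment. Therefore
$$
\int_Bv_{x_1}^2\,dx\ge\int_0^{1/\delta}2\omega(1-\delta x_2)^2\,dx_2=\frac{2\omega}{3\delta}\to\infty,
$$
a contradiction.
\end{proof}

\section{A problem of minimal resistance in a truncated angle}\label{s angle}

The problem solved in this section describes an optimal body near a vertex of $P$. Fix $\alpha\in(0,\pi/2)$ and $\lam>0$, write $c=\cos\alpha$, $s=\sin\alpha$, $r=r(\alpha)$, and put
$$
d_1=cx_1+sx_2,\qquad d_2=-cx_1+sx_2,\qquad d_3=x_2-\lam .
$$
These are the signed distances to the sides of the truncated angle $W=\{d_1,d_2,d_3\ge0\}$. Let $T_0$ be the triangle $\{0\le d_3\le\min\{d_1,d_2\}\}$.

\begin{quote}
{\bf Problem.} Minimize
\begin{equation}\label{aux}
\Phi(u)=\int_{T_0}f(\nabla u)\,dx
\end{equation}
over concave functions on $W$ with $\min\{d_1,d_2,d_3\}\le u\le\min\{d_1,d_2\}$.
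\end{quote}

All admissible functions equal $\min\{d_1,d_2\}$ outside $T_0$. By concavity in $x_2$, their gradients $p=(\xi,\eta)$ satisfy $\eta\ge s$.

\begin{lemma}\label{l angle}
The unique solution of problem \eqref{aux} is $u_*=\min\{d_1,d_2,rd_3\}$.
\end{lemma}

The gradients of $u_*$ are the vertices $p_1=(c,s)$, $p_2=(-c,s)$, $p_3=(0,r)$ of a triangle $\Delta$. The tangent plane to the graph of $f$ at $p_3$ is the graph of
\begin{equation}\label{ell}
\ell(\xi,\eta)=\frac{1+3r^2-2r\eta}{(1+r^2)^2},
\end{equation}
and \eqref{quartic} means that $\ell=f=1/2$ at $p_1$ and $p_2$. The difference $f-\ell$ has a saddle at $p_3$, so the convex envelope argument that solves the planar problems in \cite{P} does not apply. Instead, we bound $f-\ell$ below by a function that changes sign, but has nonnegative integral over concave surfaces.

Let $\mu_1,\mu_2,\mu_3$ be the barycentric coordinates of $p$ with respect to $\Delta$:
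$$
\mu_{1,2}=\frac{k(r-\eta)\pm\xi}{2c},\qquad\mu_3=\frac{\eta-s}{r-s},\qquad\text{where }\ k=\frac c{r-s}.
$$
Let $\Lambda(\eta)$ be the increasing affine function with $\Lambda(s)=4$ and $\Lambda(r)=(1+r^2)^2$. For $\eta\ge s$ put
$$
Q(p)=\frac{4c^2\mu_1\mu_2}{\Lambda(\eta)}=\frac{k^2(\eta-r)^2-\xi^2}{\Lambda(\eta)} .
$$

\begin{lemma}\label{l alg}
For $\eta\ge s$ one has $f-\ell\ge Q$, with equality only at $p_1,p_2,p_3$.
\end{lemma}

\begin{proof}
Put $\sigma=\sqrt{\Lambda(\eta)}\ge2$, $\sigma_3=1+r^2$ and $X=1+\xi^2+\eta^2$. Then
$$
\Lambda\cdot(f-\ell-Q)=\frac{(X-\sigma)^2}X+\Pi,\qquad
\Pi=2\sigma-1-\eta^2-\Lambda\ell-k^2(\eta-r)^2 .
$$
Since $\eta$ is an affine function of $\sigma^2$, the term $\Pi$ is a polynomial in $\sigma$ of degree at most 4 whose odd part is $2\sigma$. We have $X=\sigma$ at all three points $p_i$. The left-hand side vanishes at $p_1$, and vanishes together with its gradient at $p_3$. Hence $\Pi$ has a root at 2 and a double root at $\sigma_3$. The coefficients of $\sigma^3$ and $\sigma$ determine the remaining factor:
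$$
\Pi=\frac{(\sigma-\sigma_3)^2(\sigma-2)(\sigma+2\sigma_3+2)}{\sigma_3(\sigma_3+2)^2}\ge0 .
$$
Equality in the lemma requires $X=\sigma\in\{2,\sigma_3\}$, which gives the three points $p_i$.
\end{proof}

\begin{lemma}\label{l tri}
Let $Z$ be a Lipschitz concave function on the triangle $T=\{y_1\ge0,\ y_2\ge0,\ y_1+y_2\le1\}$ that vanishes on the hypotenuse, and let $Z_1,Z_2$ be its partial derivatives. Then $\int_TZ_1Z_2\,dy\ge0$.
\end{lemma}

\begin{proof}
Extend $Z$ to a Lipschitz concave function on the plane, and choose $N$ with $Z\le N(1-y_1-y_2)$ on $T$. Mollifications of $\min\{Z+\eps,\ N(1-y_1-y_2)\}$ approximate $Z$ on $T$, and their gradients converge boundedly almost everywhere. So we may assume that $Z$ is smooth and equals $N(1-y_1-y_2)$ near the hypotenuse. We use the classical divergence form of the Hessian determinant,
$$
\det D^2Z=\pl_1\pl_2(Z_1Z_2-N^2)-\tfrac12\pl_2^2(Z_1^2-N^2)-\tfrac12\pl_1^2(Z_2^2-N^2).
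$$
All three brackets vanish near the hypotenuse. Multiply by $y_1y_2$ and integrate by parts twice. The terms with $N^2$ cancel, and we obtain
$$
\int_TZ_1Z_2\,dy=\int_Ty_1y_2\det D^2Z\,dy+\frac12\int_0^1t\big(Z_1(t,0)^2+Z_2(0,t)^2\big)\,dt\ge0 .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{l angle}]
Applying a homothety of $\R^3$, we may take $\lam=2/s$. Suppose first that $u\le Nd_3$ for some $N\ge1$. Then $0\le u\le N\dist(\cdot,\pl W)$, so $u$ vanishes on $\pl W$ and $|\nabla u|\le N$. We claim that
\begin{equation}\label{Qpos}
\int_{T_0}Q(\nabla u)\,dx\ge0 .
\end{equation}

Consider the functions $g_1=d_1-z$, $g_2=d_2-z$, $g_3=rd_3-z$ on $\R^3$, and introduce the affine coordinates
$$
Z=-\frac{g_3}{\Lambda(r)},\qquad y_1=\frac{g_1}4+Z,\qquad y_2=\frac{g_2}4+Z .
$$
The half-space below a plane with gradient $p$ is given by
\begin{equation}\label{half}
\mu_1g_1+\mu_2g_2+\mu_3g_3=4\mu_1y_1+4\mu_2y_2-\Lambda(\eta)Z\ge\text{const}.
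\end{equation}
Extend $u$ to $\R^2$ as the infimum of its tangent planes. For these planes $\Lambda(\eta)\ge4$. Hence the graph of $u$ is also the graph of a Lipschitz concave function $Z(y)$, and the induced map $x\mapsto y$ is a bi-Lipschitz homeomorphism of the plane. By \eqref{half}, $\nabla Z=4(\mu_1,\mu_2)/\Lambda(\eta)$, where $p=\nabla u(x)$. Along the graph we have $\nabla_xg_i=p_i-p$, from which
$$
\det\frac{\pl y}{\pl x}=\frac{\det(p_1-p_3,\ p_2-p_3)}{16\Lambda(r)}\,\Lambda(\eta).
$$
Thus $Q(\nabla u)\,dx$ is a constant positive multiple of $Z_1Z_2\,dy$.

The bounded side of $W$ is mapped onto the hypotenuse of $T$, and $Z=0$ there. Over $W\setminus T_0$ we have $\min\{g_1,g_2\}=0<g_3$, so $\min\{y_1,y_2\}<0$. Consequently the part of the image of $W$ in the open quadrant $y_1,y_2>0$ is bounded, and its boundary in the quadrant is the hypotenuse. This part is therefore $T$ without its legs. By Lemma \ref{l tri}, the integral of $Q(\nabla u)$ over the subset of $T_0$ where $y_1,y_2>0$ is nonnegative.

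To obtain \eqref{Qpos} it remains to check that this subset contains every regular point $x\in\inter T_0$ with $Q(\nabla u(x))<0$. By symmetry, let $\mu_1>0>\mu_2$. At the point $(x,u(x))$ we have $g_1\ge0$ and $0\le g_2\le d_2-d_3<4$. One end of the bounded side of $W\times\{0\}$ has $(g_1,g_2,g_3)=(0,4,0)$. It lies below the tangent plane at $x$, so \eqref{half} gives
$$
\mu_1g_1+\mu_3g_3\le\mu_2(4-g_2)<0\qquad\text{at }(x,u(x)).
$$
As $\mu_3\ge0$, we get $g_3<0$, whence $y_1,y_2>0$. This proves \eqref{Qpos}.

Since $u=u_*$ on $\pl T_0$, we have $\int_{T_0}\ell(\nabla u)\,dx=\int_{T_0}\ell(\nabla u_*)\,dx=\Phi(u_*)$. Together with \eqref{Qpos} and Lemma \ref{l alg}, this yields
$$
\Phi(u)-\Phi(u_*)\ge\int_{T_0}(f-\ell-Q)(\nabla u)\,dx\ge0 .
$$
These inequalities extend to every admissible $u$: apply them to $\min\{u,Nd_3\}$, let $N\to\infty$ and use Fatou's lemma.

If $\Phi(u)=\Phi(u_*)$, then $\nabla u\in\{p_1,p_2,p_3\}$ almost everywhere. Hence $u=\min\{d_1,d_2,rd_3+a\}$ with $a\ge0$. Since $f(p_3)<f(p_1)=f(p_2)$, the third face must have the greatest possible area, which forces $a=0$.
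\end{proof}

\section{Proof of Theorem \ref{t1}}

It suffices to consider a sequence of solutions with $M_n\to0$ and $d_H(\Om_n,P_{\lam M_n})=o(M_n)$, and to find the required forks for all large $n$. Enlarge the $n$th body by the factor $1/M_n$. We obtain solutions $u_n$ of height 1 on bases, again denoted $\Om_n$, at Hausdorff distance at most $\eps_n\to0$ from the polygons $P^n=(M_n^{-1}P)_\lam$. Near a vertex of $M_n^{-1}P$ we use the coordinates and notation of Section \ref{s angle}; there $P^n$ coincides with $W$.

\medskip
{\it Step 1. A competitor.} For each side of $M_n^{-1}P$ take Cartesian coordinates $(t,h)$ in which the side is $[0,L_n]\times\{0\}$ and $h$ increases inwards. Note that $L_n\to\infty$. Fix $R$ so large that, for large $n$, in the rectangle $R-1\le t\le L_n-R+1$, $|h|\le2$, the signed distances to the lines of all other sides of $P^n$ exceed 3. In this rectangle $\pl\Om_n$ is the graph of a convex function $h_n(t)$ with $|h_n|\le\eps_n$. Consider the strip
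$$
S_n=\{R\le t\le L_n-R,\ \ h_n(t)\le h\le2\}.
$$
The strips of different sides are disjoint.

Let $\Om_n'\supset\Om_n$ be the intersection of the half-planes of support of $\Om_n$ at the boundary points that belong to the strips. The bounding lines have slope at most $2\eps_n$ with respect to the corresponding sides. So near each vertex $\Om_n'$ converges to the untruncated angle $\{d_1,d_2\ge0\}$. Define an admissible function on $\Om_n$ by
$$
v_n=\min\Big\{1,\ \dist(\cdot,\pl\Om_n'),\ \min_jr(\alpha_j)\big(d_3^{(j)}+\eps_n\big)\Big\},
$$
where $d_3^{(j)}$ is the function $d_3$ of the $j$th vertex. Near each vertex $v_n\to\min\{1,u_*\}$. By \eqref{lower}, $u_n=v_n=1$ outside the strips and discs of a fixed radius about the vertices.

\medskip
{\it Step 2. The strips.} Fix a side. By \eqref{lower}, $u_n\ge\min\{1,h-\eps_n\}$ in $S_n$. Thus each section $\phi(h)=u_n(t,h)$ is nondecreasing and $\phi(2)=1$. Put
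$$
E_n(t)=\frac12-\int_{h_n(t)}^2\frac{\phi'^2}{1+\phi'^2}\,dh
=\frac12\phi(h_n(t))+\int_{h_n(t)}^2D(\phi')\,dh\ge0,
$$
where $D(\xi)=\xi(\xi-1)^2/(2+2\xi^2)$. Since $|\nabla f|\le1$,
$$
\int_{S_n}(f(\nabla u_n)-1)\,dx\ge-\frac{L_n-2R}2+\int_R^{L_n-R}E_n\,dt-\int_{S_n}|\pl_tu_n|\,dx .
$$
In $S_n$ we have $|\nabla v_n|\in\{0,1\}$, so $f(\nabla v_n)-1=-|\nabla v_n|/2\le-\pl_hv_n/2$. Each section of $v_n$ rises from 0 to 1, and therefore
\begin{equation}\label{strip}
\int_{S_n}\big(f(\nabla u_n)-f(\nabla v_n)\big)\,dx\ge\int_R^{L_n-R}E_n\,dt-\int_{S_n}|\pl_tu_n|\,dx .
\end{equation}
The variation of a concave function on a segment is at most twice its oscillation, so the last integral is bounded. The complement of the strips contributes $O(1)$ to $F(u_n)-F(v_n)\le0$. It follows that $\int E_n\,dt=O(1)$ for each side.

We deduce that
\begin{equation}\label{upper}
u_n\le h+o(1)\qquad\text{uniformly in }\Om_n .
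\end{equation}
Otherwise there are $\kappa>0$ and, along a subsequence, points $x_n$ at which $u_n-h\ge2\kappa$. These points have $h\le1$, so they lie at a bounded distance from the side. By concavity, $u_n-h\ge\kappa-\eps_n$ at the midpoints of the segments joining $x_n$ to the points $(t,h_n(t))$. Hence, for all $t$ in a subinterval of $[R,L_n-R]$ of length $L_n/2-O(1)$,
$$
\phi(h_n(t))+\int_{h_n(t)}^2(\phi'-1)_+\,dh\ge\kappa-2\eps_n .
$$
For $\xi\ge0$ we have $(\xi-1)_+\le\kappa/6+C_\kappa D(\xi)$ with a constant $C_\kappa$. So on this subinterval $E_n$ is bounded below by a positive constant independent of $n$. This contradicts $\int E_n\,dt=O(1)$ and proves \eqref{upper}.

Now $u_n=\min\{1,h\}+o(1)$ uniformly in $S_n$. The last integral in \eqref{strip} therefore tends to zero, and the left-hand side of \eqref{strip} is at least $-o(1)$.

\medskip
{\it Step 3. The limit near a vertex.} Pass to a subsequence along which $u_n$ converges in $\inter W$ near each vertex. By \eqref{lower} and \eqref{upper}, each limit lies between $\min\{1,d_1,d_2,d_3\}$ and $\min\{1,d_1,d_2\}$. The hypothesis on $\lam$ gives $\min\{d_1,d_2\}\le\lam s/(1-s)<1$ on $T_0$. So the limit at the $j$th vertex has the form $\min\{1,u^{(j)}\}$, where $u^{(j)}$ is admissible in the corresponding problem \eqref{aux}. By Step 2 and dominated convergence,
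$$
0\ge\liminf_{n\to\infty}\big(F(u_n)-F(v_n)\big)\ge\sum_{j=1}^m\big(\Phi_j(u^{(j)})-\min\Phi_j\big).
$$
Lemma \ref{l angle} identifies all the limits. Hence the whole sequence $u_n$ converges to $\min\{1,u_*\}$ near each vertex.

\medskip
{\it Step 4. Forbidden slopes.} Convergence alone does not yield a conical point, since the vertex of $u_*$ might be rounded off in $u_n$. We exclude this by showing that
\begin{equation}\label{three}
\text{no point of }\Delta\setminus\{p_1,p_2,p_3\}\text{ is a limit point of gradients of }u_n\text{ as }n\to\infty .
\end{equation}
For points of the open side $(p_1,p_2)$ this follows from \eqref{gap}, since their moduli lie in $(0,1)$.

Take a small closed disc centered on the $x_2$-axis, near which $\min\{1,u_*\}=\min\{d_1,d_2\}$. The gradients of $u_n$ in this disc lie within $o(1)$ of $[p_1,p_2]$, and hence of $\{p_1,p_2\}$. This divides the regular points of the disc into two classes, both nonempty for large $n$. The closures of the classes cover the disc, so they have a common point. The superdifferential of $u_n$ at that point contains an open segment $I_n$ whose ends tend to $p_1$ and $p_2$.

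For $\kappa>0$ and $\ell$ given by \eqref{ell}, consider the open set
$$
V=\{(\xi,\eta):\ 0<\eta<r,\ \ f-\ell>\kappa\}.
$$
It is bounded, since $\ell>0$ for $\eta<r$. We have $f\le\ell$ on the line $\eta=r$, and also on the line $\eta=s$ outside $(p_1,p_2)$. Hence $\overline V$ misses the line $\eta=r$ and, for large $n$, meets the line through $I_n$ only within $I_n$. Let $U_n$ be the part of $V$ strictly above the latter line. For large $n$ its closure misses the line $\eta=0$, so $f=\ell+\kappa$ on $\pl U_n\setminus I_n$. By Lemma \ref{l excl}, $U_n$ contains no gradient of $u_n$.

If $p\in\Delta$ and $s<\eta<r$, then $f(p)-\ell(p)>Q(p)\ge0$ by Lemma \ref{l alg}. So for small $\kappa$ a fixed neighborhood of $p$ lies in $U_n$ for all large $n$. This proves \eqref{three}.

\medskip
{\it Step 5. The fork.} The three faces of $u_*$ meet over $x_*=(0,\lam r/(r-s))$. Fix a closed disc $B$ about $x_*$ on which $0<u_*<1$. The gradients of $u_n$ in $B$ lie within $o(1)$ of $\Delta$, and by \eqref{three} within $o(1)$ of its vertices.

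Let $u_n^i$, $i=1,2,3$, be the infimum of the tangent planes of $u_n$ at those regular points of $B$ where the gradient is close to $p_i$. These are concave functions on $\R^2$, the Lipschitz constant of $u_n^i-\langle p_i,x\rangle$ tends to zero, and
$$
u_n=\min\{u_n^1,u_n^2,u_n^3\}\qquad\text{in }B .
$$
At a fixed point of $\inter B$ inside the $i$th face of $u_*$ we have $u_n^i=u_n$ for large $n$. Hence $u_n^1,u_n^2,u_n^3$ converge to $d_1,d_2,rd_3$.

Thus the maps $\Psi_n=(u_n^1-u_n^3,\ u_n^2-u_n^3)$ converge to the invertible affine map $\Psi=(d_1-rd_3,\ d_2-rd_3)$, and the Lipschitz constant of $\Psi_n-\Psi$ tends to zero. For large $n$, the contraction principle shows that $\Psi_n$ is a bi-Lipschitz homeomorphism of the plane, and that $x_n^*=\Psi_n^{-1}(0)\to x_*$. All three functions $u_n^i$ agree at $x_n^*$, so $K_{u_n}(x_n^*)$ contains points close to each $p_i$. Therefore $K_{u_n}(x_n^*)\to\Delta$, and $x_n^*$ is a lateral conical point.

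Consider the Lipschitz arcs $\Psi_n^{-1}(-t,-t)$, $\Psi_n^{-1}(0,t)$ and $\Psi_n^{-1}(t,0)$ for small $t>0$. On each of them two of the functions $u_n^i$ are equal and smaller than the third, so $\diam K_{u_n}$ is bounded away from zero. The velocities of the arcs, and the derivatives of $u_n$ along them, converge in $L^\infty$ to those for the three edges of $u_*$. Hence $u_n$ increases along the first arc and decreases along the other two, and $x_n^*$ is a fork. Returning to the original scale, we obtain claims (a) and (b). \qed

\begin{proof}[Proof of Corollary \ref{cor}]
Take the union of the balls $\{\Om:d_H(\Om,P_{\lam M})<\delta M\}$ given by Theorem \ref{t1}, over all polygons $P$ with at least $m$ vertices and all $M<\min\{\delta,1/m\}$. This set is open, and it is dense because such polygons are dense. Bases with analytic boundary of positive curvature are dense too: take a Fej\'er mean of the support function and add a small positive constant. Finally, the space of bases is locally compact, so Baire's theorem applies to the intersection of these open sets over all $m$.
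\end{proof}

\section{Proof of Theorem \ref{t2}}

Let $K=K_u(x_0)$. Since $u(x_0)<M=\max u$, we have $0\notin K$. On each ray from the origin that meets $\inter K$, mark the first point of $K$. The marked points form an open arc $\Gamma\subset\pl K$. We show that $\Gamma$ contains no extreme point of $K$.

If a unit vector $\tau$ forms the angle $\gamma$ with the vector $q$, then
\begin{equation}\label{second}
\pl_\tau^2f(q)=2\,\frac{|q|^2(4\cos^2\gamma-1)-1}{(1+|q|^2)^3}.
\end{equation}
Suppose that $b\in\Gamma$ is extreme. Then $|b|\ge1$ by \eqref{gap}. Let $\tau_+$ and $\tau_-$ be the one-sided unit tangents to $\pl K$ issuing from $b$. They lie on opposite sides of the vector $b$ and form with it angles $\gamma_\pm>0$, where $\gamma_++\gamma_-\le\pi$. We may assume $\gamma_+\le\gamma_-$, and then
\begin{equation}\label{cosines}
\cos\gamma_+\ge|\cos\gamma_-| .
\end{equation}
There are two cases.

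\medskip
(i) $\pl^2_{\tau_+}f(b)\ge0$. Let a point $q$ move along $\Gamma$ from $b$ in the direction $\tau_+$. The vector $q$ turns strictly towards the tangent vector $\tau$, while by convexity $\tau$ can only turn towards $q$. So the angle between them decreases from $\gamma_+\le\pi/2$, and $|q|$ increases. By \eqref{second}, $\pl_\tau^2f(q)>0$ on the whole part of $\Gamma$ beyond $b$.

Take a point of this part with a unique line of support $l$. Since $b$ is extreme, $K\cap l$ lies in the closed arc from $b$ to the end of $\Gamma$. Hence $\pl_\tau^2f\ge0$ on $K\cap l$, which contradicts Lemma \ref{l cut}.

\medskip
(ii) $\pl^2_{\tau_+}f(b)<0$. By \eqref{second} and \eqref{cosines}, also $\pl^2_{\tau_-}f(b)<0$. Turn $\tau_\pm$ slightly towards the vector $b$. We get vectors $\sigma_\pm$ pointing from $b$ into $\inter K$, such that $\pl^2_{\sigma_\pm}f<0$ near $b$ and the vector $b$ is a positive combination of $\sigma_+$ and $\sigma_-$.

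Take a small $\eps>0$, and then a point $b'=(1-t)b$ with $t>0$ much smaller than $\eps$. The triangle $T'$ with vertices $b'$ and $b'+\eps\sigma_\pm$ contains $b$ in its interior and does not contain 0. Its side opposite to $b'$ lies in an open segment $I\subset K$.

Let $\ell'$ be the affine function tangent to $f$ at $b'$. On the two sides of $T'$ issuing from $b'$ the function $f$ is concave, so $f\le\ell'$ there. By \eqref{second}, $f$ is strictly convex on the radial segment $[b',b]$, so $f(b)>\ell'(b)$. Thus the set $U=\inter T'\cap\{f>\ell'\}$ satisfies the hypotheses of Lemma \ref{l excl} and contains the extreme point $b$, a contradiction.

\medskip
It follows that $\Gamma$ is a segment $(a_1,a_2)$, with $a_1$ and $a_2$ linearly independent. By the definition of $\Gamma$, each point of $K$ has the form $tq$ with $t\ge1$ and $q\in[a_1,a_2]$. Therefore, for $z\ge0$, the conditions
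$$
z\le\min_{q\in K}\langle q,x\rangle\qquad\text{and}\qquad z\le\min\{\langle a_1,x\rangle,\langle a_2,x\rangle\}
$$
are equivalent. With the origin placed at $(x_0,u(x_0))$, the first describes the tangent cone, and the second a dihedral angle whose edge is not horizontal. \qed

\end{document}
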